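\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{Conditional quantiles of randomly censored functional data under ergodicity alone: optimal rates and the exact price of unknown dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaouch and Khardani obtained a rate of strong consistency for conditional quantiles of a censored response given a functional covariate. Their data are ergodic, but also satisfy a Markov-type condition and a conditional small-ball expansion, and the censoring is i.i.d. We remove these three conditions. Given a modulus of continuity, we construct one estimator and prove a finite-sample error bound for every stationary sequence. The bound gives strong consistency, with a rate, for every ergodic sequence. The estimator is also minimax for every strong mixing rate and every small-ball function at once, with no logarithmic loss. For covariates with exponentially small balls we find the exact minimax constant, and show that not knowing the dependence costs exactly a factor $2$. As an application, we obtain predictive intervals with the correct long-run coverage under ergodicity.
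\end{abstract}

\section{Introduction}

In many time series the explanatory variable is a curve, such as a daily temperature profile. Nonparametric methods for such data are surveyed in \cite{FV}. Their accuracy depends on the probability $\phi(h)$ that the covariate falls within distance $h$ of the curve of interest. For independent observations, lower bounds in terms of $\phi$ are given in \cite{Mas,CR}.

Conditional quantiles describe the whole response distribution and lead directly to predictive intervals. With a functional covariate, they were studied under strong mixing in \cite{FRV} for complete responses and in \cite{HO} for censored ones. Such results prescribe a decay of the mixing coefficients and restrict the joint laws of the covariates; see \cite{MT} for a recent instance. Slow mixing or irregular joint laws lead to slower upper bounds \cite{RW,DM}. Adaptive procedures such as \cite{BFP} adapt to the smoothness under a prescribed type of weak dependence.

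Chaouch and Khardani \cite{CK} avoided mixing by using the martingale approach of La\"ib and Louani \cite{LL}. Their Theorem 3.2 states that a double-kernel estimator of the conditional quantile has error
\begin{equation}\label{old}
O_{a.s.}\Big(h_K^\beta+h_H^\nu+\sqrt{\log n/(n\phi(h_K))}\Big),
\end{equation}
where $h_K,h_H$ are bandwidths and $\beta,\nu$ are H\"older exponents. Ergodicity is only one of their dependence assumptions. Their condition (A4) makes the response independent of the past given the current covariate. Their (A2) prescribes the small-ball probabilities given the past. Their (A7) makes the i.i.d.\ censoring times independent of all other variables. Condition (A4) excludes, for example, regression with autocorrelated errors. Conditions of this kind remain in later work such as \cite{Kr}, and in \cite{DG}, where ergodicity itself is dropped.

Much less is known under ergodicity alone. No regression procedure is consistent for all ergodic processes \cite{No}, and a classical partitioning estimate can fail even for a Lipschitz regression function \cite{GMY}. Consistency is possible given a bound on the variation \cite{MKN} or on the Lipschitz constant \cite{YGKM}. The latter paper, by Yakowitz, Gy\"orfi, Kieffer and Morvai, is the closest to ours. It treats uncensored regression in $\mathbb R^d$ and gives no rates. It ends by asking for a procedure that stays consistent under ergodicity and converges as fast as possible when the series happens to lie in an unknown mixing class.

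In this paper we remove (A2), (A4) and (A7), and answer that question for censored conditional quantiles. One estimator has the following properties.
\begin{enumerate}
\item For every stationary sequence, its error is controlled by the speed of the ergodic theorem near $x$ (Theorem \ref{main}).
\item In the setting of \cite{CK}, it attains (\ref{old}) with $\log\log n$ in place of $\log n$ and without $h_H^\nu$ (Theorem \ref{markov}).
\item It attains the minimax rate for every sequence of mixing coefficients and every covariate law, knowing neither (Theorem \ref{mixing}).
\item Its leading constant is arbitrarily close to $2$. For covariates with exponentially small balls, no estimator has a constant below $2$ for all mixing rates, whereas the constant is $1$ for a known rate (Theorem \ref{sharp} and Corollary \ref{two}).
\end{enumerate}
The last point matters for functional data, because all polynomial mixing rates then give the same order of error and only the constant reflects the dependence. As in \cite{YGKM}, and unlike in \cite{CK}, the estimator needs a known bound on the modulus of continuity. We do not claim a limit law for it; see Remark \ref{clt}.

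Section \ref{S2} defines the estimator and Section \ref{S3} states the results. Section \ref{S4} contains examples. The proofs are in Section \ref{S5}, with technical lemmas proved in the Appendix.

\section{Notations and definitions}\label{S2}

\subsection{Conditional quantiles under random censorship}

Let $(X_i,T_i,C_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of copies of $(X,T,C)$. The covariate $X$ lies in a semi-metric space $(E,d)$. The lifetime $T$ and the censoring time $C$ are positive. We observe
\[
Z_i=(X_i,Y_i,\delta_i),\qquad Y_i=T_i\wedge C_i,\qquad \delta_i=\one\{T_i\le C_i\},\qquad 1\le i\le n.
\]
We assume that $T$ and $C$ are independent given $X$, with conditional distribution functions $F(\cdot\mid u)$ and $G(\cdot\mid u)$. This concerns the law of one observation only. Let $Q_u$ be the resulting law of $(Y,\delta)$ given $X=u$. For a probability $\nu$ on $E$, put $Q_\nu=\int Q_u\,\nu(du)$.

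Fix $x\in E$ and $\alpha\in(0,1)$. Write $\phi(h)=\P(d(x,X)\le h)$. The target is $q_\alpha(x)=\inf\{t:F(t\mid x)\ge\alpha\}$. We measure the error of an estimate $t$ by
\[
e(t)=|F(t\mid x)-\alpha|.
\]
If $F(\cdot\mid x)$ has a density at least $f_0>0$ near $q_\alpha(x)$, as in \cite{CK}, then $|t-q_\alpha(x)|\le e(t)/f_0$ whenever $e(t)$ is small enough. All our rates then hold for the quantile error as well.

\subsection{A nonparametric estimator with a data-driven window}

For a law $Q$ of $(Y,\delta)$, put $H^0_Q(t)=Q(Y\le t)$ and $H^1_Q(t)=Q(Y\le t,\delta=1)$. Its product-limit function is
\[
\Phi_Q(t)=1-\prod_{s\in[0,t]}\big(1-d\Lambda_Q(s)\big),\qquad d\Lambda_Q(s)=\frac{dH^1_Q(s)}{1-H^0_Q(s-)}.
\]
Fix a horizon $\tau>0$ and a nondecreasing $\omega:[0,\infty)\to[0,1]$ with $\omega(0+)=0$. For $0<\eps<1$, define the ball
\[
B_\eps=\{u:\omega(d(x,u))\le\eps\}.
\]
Let $\widehat F_{n,\eps}$ be the product-limit function of the empirical law of the pairs $(Y_i,\delta_i)$ with $1\le i\le n$ and $X_i\in B_\eps$. It is set to zero if there are none. This is Beran's estimator \cite{Be} with a uniform kernel.

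Fix $\eta\in(0,1]$ and put $\eps_j=(1+\eta)^{-j}$. Let $I_{n,0}=[0,\tau]$ and, for $j\ge1$,
\[
I_{n,j}=\big\{t\in[0,\tau]:\ \widehat F_{n,\eps_j}(t-)\le\alpha+\eps_{j-1},\ \ \widehat F_{n,\eps_j}(t)\ge\alpha-\eps_{j-1}\big\}.
\]
These are compact intervals, possibly empty. We define $\widehat q_{n,\alpha}(x)$ as the midpoint of the last nonempty set among $I_{n,0}\cap\dots\cap I_{n,J}$, $J\ge0$. If all of them are nonempty, we use their intersection. We write $e_n=e(\widehat q_{n,\alpha}(x))$.

Intersecting intervals is the device of Lepski \cite{Le} and of Goldenshluger and Nemirovski \cite{GN}. They know the noise level and enlarge the window until bias is detected. Here the bias bound is known, and the window shrinks until noise is detected. The idea of letting a known modulus limit the influence of small windows comes from \cite{YGKM}.

\section{Assumptions and main results}\label{S3}

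For a set $A$ of values of $Z$, put $\Sigma_l(A)=\sum_{i=1}^l\{\one_A(Z_i)-\P(Z_1\in A)\}$. Let $\mathcal A_\eps$ consist of the sets
\[
A^0_s=\{X\in B_\eps,\ Y\le s\},\qquad A^1_s=A^0_s\cap\{\delta=1\},\qquad s\in[0,\infty].
\]
The speed of the ergodic theorem on balls containing $B_\eps$ is measured by
\[
s_n(\eps)=\sup_{\eps\le\eps'<1}\ \sup_{A\in\mathcal A_{\eps'}}\frac{\E\max_{l\le n}|\Sigma_l(A)|}{n\,\P(X\in B_{\eps'})}.
\]
The estimator does not use this quantity.

\subsection{Rate of strong consistency}

Put $U=\{u:\omega(d(x,u))<1\}$. We use the following assumptions.
\begin{itemize}
\item[(H1)] $\phi(h)>0$ for all $h>0$, and $F(\tau\mid x)\ge\alpha$. For some $\gamma>0$ and all $u\in U$, the functions $F(\cdot\mid u)$ and $G(\cdot\mid u)$ are continuous and $Q_u(Y>\tau)\ge\gamma$.
\item[(H2)] For every $\eps\in(0,1)$ and every probability $\nu$ on $B_\eps$, $\ \sup_{t\le\tau}|\Phi_{Q_\nu}(t)-F(t\mid x)|\le\eps$.
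\end{itemize}

\noindent\emph{Comments on the assumptions.} Neither assumption restricts the serial dependence. Both are local, since one may take $\omega=1$ beyond some radius. Assumption (H2) is an ordinary smoothness condition. Suppose that, for $u\in U$ and $t\le\tau$,
\begin{equation}\label{moduli}
|F(t\mid u)-F(t\mid x)|\le\omega_F(d(x,u)),\qquad |G(t\mid u)-G(t\mid x)|\le\omega_G(d(x,u)),
\end{equation}
with $\omega_F,\omega_G$ nondecreasing. By Lemma \ref{bias}, (H2) holds if $\omega\ge\min(1,\omega_F+4\omega_G/\gamma)$. When the censoring law does not depend on the covariate, $\omega$ is simply a modulus for $F$.

\begin{proposition}\label{prop}
Assume (H1)--(H2). For $\eps\in(0,1)$, $t\le\tau$, $z>0$ and $n\ge1$,
\[
\P\big(|\widehat F_{m,\eps}(t)-F(t\mid x)|\ge\eps+z\ \text{ for some }m\ge n\big)\le\frac{256\,s_n(\eps)}{\gamma^2z}.
\]
\end{proposition}

\begin{theorem}\label{main}
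Assume (H1)--(H2). For all $n\ge1$ and $\eps\in(0,1)$,
\begin{equation}\label{oracle}
\P\Big(\sup_{m\ge n}e_m>2(1+\eta)^2\eps\Big)\le\frac{2^{10}}{\gamma^2\eta^2}\,\frac{s_n(\eps)}{\eps}.
\end{equation}
If $(Z_i)$ is ergodic, then $s_n(\eps)\to0$ for every $\eps$. Consequently $e_n\to0$ almost surely, and
\[
\sup_{m\ge n}e_m=O_\P(R_n),\qquad\text{where}\quad R_n=\inf_{0<\eps<1}\{\eps+s_n(\eps)\}\longrightarrow0.
\]
\end{theorem}

The next result shows that this generality costs nothing in the setting of \cite{CK}. It is the only theorem that uses the following condition.
\begin{itemize}
\item[(H3)] Given $Z_1,\dots,Z_{i-1}$ and $X_i$, the pair $(Y_i,\delta_i)$ has law $Q_{X_i}$. There is a finite measure $\pi_0$ on $[0,\tau]$ with $dH^0_{Q_u}\le d\pi_0$ on $[0,\tau]$ for all $u\in U$.
\end{itemize}
As in \cite{DG}, the bound involves the occupation number $N_n(h)=\#\{1\le i\le n:d(x,X_i)\le h\}$.

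\begin{theorem}\label{markov}
Let $(Z_i)$ be ergodic and assume (H1)--(H3). There is a constant $c$ such that, almost surely, for all large $n$,
\[
e_n\le2(1+\eta)^2\inf_{h>0}\bigg\{\omega(h)+c\sqrt{\frac{\log\log n}{N_n(h)}}\bigg\}.
\]
\end{theorem}

Consider the assumptions of \cite[Theorem 3.2]{CK}, with their compact set $S=[0,\tau]$ and with $f_1(x)>0$. They give (H1)--(H3), with $\omega(h)=C_xh^\beta$ for small $h$ and with $d\pi_0$ equal to $dG$ plus a multiple of Lebesgue measure. Their Lemmas 5.3 and 5.4 give $\liminf N_n(h_K)/(n\phi(h_K))>0$ almost surely. Hence, for every bandwidth sequence they allow,
\[
|\widehat q_{n,\alpha}(x)-q_\alpha(x)|=O_{a.s.}\Big(h_K^\beta+\sqrt{\log\log n/(n\phi(h_K))}\Big).
\]

\begin{remark}\label{clt}
Let $\widetilde q_n$ be the estimator of \cite{CK}, and let $\xi_n\to0$ more slowly than (\ref{old}). Report $\widetilde q_n$ if it lies within $\xi_n$ of $\widehat q_{n,\alpha}(x)$, and report $\widehat q_{n,\alpha}(x)$ otherwise. This rule is strongly consistent for every ergodic sequence satisfying (H1)--(H2). Under the assumptions of \cite{CK} it eventually equals $\widetilde q_n$, so it inherits any limit law of $\widetilde q_n$.
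\end{remark}

\subsection{Optimality of the rate and of the constant}

Let $a=(a_k)_{k\ge0}$ be any nonincreasing sequence with $a_0=1$ and $a_k\to0$. Let $\mu$ be any law on $E$ with $p(\eps):=\mu(B_\eps)>0$ for all $\eps$. Denote by $\cP(a)$ the class of stationary sequences that satisfy (H1)--(H2), have $\P(X\in B_\eps)\ge p(\eps)/2$ for all $\eps$, and obey
\[
|\P(A\cap A')-\P(A)\P(A')|\le a_k,\qquad A\in\sigma(Z_i,i\le0),\ A'\in\sigma(Z_i,i\ge k),\ k\ge1.
\]
The sequence $a^0=(1,0,0,\dots)$ corresponds to independent data. In this subsection we take $\gamma<1-\alpha$.

Following \cite{Rio}, introduce the inverse mixing rate $\ell(v)=\#\{k\ge0:a_k>v\}$. For $p\in(0,1]$, let $M=M_n(p)$ be the unique positive solution of
\begin{equation}\label{M}
M^2=n\int_0^p\min\{\ell(v),M\}\,dv,\qquad\text{and put}\quad\rho_n(p)=\frac{M_n(p)}{np}\in(0,1].
\end{equation}
Finally, let
\[
r_n=r_n(a)=\inf\{\eps\in(0,1):\rho_n(p(\eps))\le\eps\},\qquad\inf\emptyset=1.
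\]

\begin{theorem}\label{mixing}
For all $a$, $\mu$, $n$ and $\lambda>1$,
\[
\sup_{\cP(a)}\P\Big(\sup_{m\ge n}e_m>8\lambda r_n\Big)\le\frac{2^{15}}{\gamma^2\eta^2\lambda}.
\]
Conversely, there is $c=c(\alpha,\gamma)>0$ such that every estimator $\widetilde q_n$, even one that depends on $a$ and $\mu$, satisfies
\[
\sup_{\cP(a)}\P\big(e(\widetilde q_n)\ge c\,r_n\big)\ge\tfrac14.
\]
\end{theorem}

For the exact constants we assume that small balls lose their mass quickly.
\begin{itemize}
\item[(H4)] For every $\lambda\in(0,1)$, $\ p(\lambda\eps)=o(\eps^2p(\eps))$ as $\eps\to0$.
\end{itemize}
This holds for a H\"older modulus whenever $-\log\mu\{d(x,\cdot)\le h\}\sim c\,h^{-b}$ with $b,c>0$. Brownian motion is an example.

\begin{theorem}\label{sharp}
Assume (H4) and let $a$ be arbitrary.
\begin{itemize}
\item[(i)] For every $\lambda>1$, $\ \sup_{\cP(a)}\P(e_n>2\lambda(1+\eta)^2r_n)\to0$. There is also an estimator $q_n^*$, depending on $(a,\mu,\lambda)$, with $\sup_{\cP(a)}\P(e(q^*_n)>\lambda r_n)\to0$.
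\item[(ii)] For every $\lambda\in(0,1)$, all estimators $\widetilde q_n$ and all numbers $v_n\ge0$,
\[
\liminf_{n\to\infty}\Big\{\sup_{\cP(a^0)}\P\big(e(\widetilde q_n)>v_n\big)+\sup_{\cP(a)}\P\big(e(\widetilde q_n)\ge2\lambda r_n-v_n\big)\Big\}\ge1.
\]
\end{itemize}
\end{theorem}

Say that estimators $\widetilde q_n$ \emph{attain the constant $c$} on $\cP(a)$ if $\sup_{\cP(a)}\P(e(\widetilde q_n)>c\,r_n(a))\to0$.

\begin{corollary}\label{two}
Assume (H4). For each $a$, the infimum of the constants attainable on $\cP(a)$ is $1$. The infimum of the constants attainable by one sequence of estimators on all the classes $\cP(a)$ is $2$. Moreover, no estimator satisfies (\ref{oracle}) for all ergodic sequences obeying (H1)--(H2) with $2(1+\eta)^2$ replaced by a number below $2$, whatever constant is placed on the right-hand side.
\end{corollary}

The lower bounds use i.i.d.\ censoring independent of the other variables. They therefore also hold in the censoring model of \cite{CK}.

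\subsection{Application to predictive intervals}

\begin{corollary}\label{pred}
Let $(X_i,T_i,C_i)$ be ergodic. Let $E$ be separable, with its Borel $\sigma$-field, and let the law of $X$ give no mass to spheres of positive radius. Suppose that, for given $\omega$ and $\tau$, (H1)--(H2) hold at almost every $x$ for two levels $\alpha_1<\alpha_2$. Then, for every Borel set $A\subset E$, almost surely,
\[
\frac1n\sum_{i=1}^n\one\big\{X_{i+1}\in A,\ \widehat q_{i,\alpha_1}(X_{i+1})<T_{i+1}\le\widehat q_{i,\alpha_2}(X_{i+1})\big\}\longrightarrow(\alpha_2-\alpha_1)\,\P(X\in A).
\]
\end{corollary}

Thus the intervals cover the uncensored response with the nominal frequency within every fixed group of covariates of positive probability.

\section{Examples}\label{S4}

Take $\omega(h)=\min(1,Lh^\beta)$.

\paragraph{Long-memory errors.} Let $T_i=\Psi(X_i,\xi_i)$, where $(\xi_i)$ is stationary Gaussian with correlations $O(k^{-\kappa})$, $0<\kappa<1$. Let $(X_i)$ and $(C_i)$ be i.i.d., let the three sequences be independent, and assume (H1)--(H2). Such data need satisfy neither (H3) nor strong mixing.

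For $A\in\mathcal A_\eps$, write $g(\xi_i)=\P(Z_i\in A\mid\xi_i)\in[0,p]$, where $p=\P(X\in B_\eps)$. By Doob's inequality, the partial sums of $\one_A(Z_i)-g(\xi_i)$ have expected maximum at most $2\sqrt{np}$. By Gebelein's inequality, $l$ consecutive terms $g(\xi_i)$ have a sum with variance $O(p^2l^{2-\kappa})$. A dyadic decomposition then bounds the expected maximum of their centered partial sums by $O(pn^{1-\kappa/2})$. Theorem \ref{main} gives, for every sequence $h_n$,
\[
e_n=O_\P\big(h_n^\beta+(n\phi(h_n))^{-1/2}+n^{-\kappa/2}\big).
\]

\paragraph{Exponentially small balls.} Let $-\log\mu\{d(x,\cdot)\le h\}\sim c\,h^{-b}$ and $a_k\asymp k^{-\kappa}$ with $\kappa>0$. Then $\ell(v)\asymp v^{-1/\kappa}$. Put $p_n=n^{-\kappa/(1+\kappa)}$. By (\ref{M}), $\rho_n(p)=1$ when $p/p_n$ is small, and $\rho_n(p)<1$ when $p/p_n$ is large. In the latter case Lemma \ref{rho} gives $\rho_n(p)=O(\sqrt{p_n/p})$. Therefore
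\[
r_n\sim L\Big(\frac{c\,(1+1/\kappa)}{\log n}\Big)^{\beta/b}.
\]
For independent data the factor $1+1/\kappa$ disappears. By Corollary \ref{two}, this expression is the exact asymptotic minimax error. For Brownian motion on $[0,1]$ with the uniform norm and $x=0$, one has $c=\pi^2/8$ and $b=2$.

\section{Proofs of main results}\label{S5}

We first state five lemmas, which are proved in the Appendix. Part (b) of the first one controls the product-limit map by an integral instead of a supremum. This is what avoids entropy bounds and logarithmic losses under general dependence.

\begin{lemma}\label{stab}
Let $Q,Q'$ be laws on $(0,\infty)\times\{0,1\}$. Suppose that $H^0_Q$ is continuous and $Q(Y>t)\ge\gamma$. Put $D_k=H^k_{Q'}-H^k_Q$ for $k=0,1$.
\begin{itemize}
\item[(a)] If $Q'(Y>t)>0$, then $|\Phi_{Q'}(t)-\Phi_Q(t)|\le\gamma^{-1}\big(\sup_{[0,t]}|D_0|+3\sup_{[0,t]}|D_1|\big)$.
\item[(b)] Let $\pi$ be the law of $Y\wedge t$ under $Q$, and let $\Delta=\int(|D_0|+|D_1|)\,d\pi$. Then $|\Phi_{Q'}(t)-\Phi_Q(t)|\le16\gamma^{-2}\Delta$.
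\end{itemize}
\end{lemma}

\begin{lemma}\label{bias}
Under (H1) and (\ref{moduli}), (H2) holds if $\omega\ge\min(1,\omega_F+4\omega_G/\gamma)$.
\end{lemma}

Write $q=q_\alpha(x)$. Call a pair $(j,t)$ \emph{accurate at time $n$} if $|\widehat F_{n,\eps_j}(t)-F(t\mid x)|<\eps_{j-1}$. Choose $t_j^\pm\in[0,\tau]$ with $F(t_j^\pm\mid x)=\alpha\pm2\eps_{j-1}$. If such a point does not exist, conditions involving it are omitted.

\begin{lemma}\label{select}
If $(1,q),\dots,(J,q)$ and $(J,t_J^\pm)$ are accurate at time $n$, then $e_n\le2\eps_{J-1}$.
\end{lemma}

\begin{lemma}\label{rho}
Equation (\ref{M}) has a unique positive solution. The function $\rho_n(p)$ is nonincreasing in $n$ and $p$, and $\rho_n(p/2)\le2\rho_n(p)$. If $\rho_n(p)<1$ and $p\le p'\le1$, then
\begin{equation}\label{decay}
\rho_n(p')\le2\sqrt{p/p'}\,\rho_n(p).
\end{equation}
Moreover $0<r_n\to0$. We have $\rho_n(p(\eps))\le r_n$ for $\eps>r_n$, and $\rho_n(p(\eps))>\eps$ for $\eps<r_n$.
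\end{lemma}

\begin{lemma}\label{maxi}
On $\cP(a)$, $\ s_n(\eps)\le28\,\rho_n(p(\eps))$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop}]
We may assume $z\le1$. Put $y=\gamma^2z/16$ and $p=\P(X\in B_\eps)$. Let $Q$ be the law of $(Y,\delta)$ given $X\in B_\eps$. By (H2), $|\Phi_Q(t)-F(t\mid x)|\le\eps$.

At time $m$, the ball contains $k_m=mp+\Sigma_m(A^0_\infty)$ covariates. When $k_m>0$, apply Lemma \ref{stab}(b) to their empirical law $Q'$. For $k=0,1$,
\[
k_mD_k(s)=\Sigma_m(A_s^k)-H^k_Q(s)\Sigma_m(A^0_\infty).
\]
Hence
\[
k_m\Delta\le L_m:=\int\big(|\Sigma_m(A^0_s)|+|\Sigma_m(A^1_s)|\big)\,\pi(ds)+2|\Sigma_m(A^0_\infty)|.
\]
Define $V_0$ like $L_m$, with each $|\Sigma_m|$ replaced by $\max_{l\le n}|\Sigma_l|$. Let $V_i$ be $V_0$ shifted in time by $in$. The sequence $(V_i)$ is stationary and nonnegative, and
\[
\E V_0\le4np\,s_n(\eps),\qquad L_m\le V_0+\dots+V_{\lceil m/n\rceil-1}.
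\]
By the maximal ergodic inequality, all averages $K^{-1}\sum_{i<K}V_i$ are below $npy/4$, except on an event of probability at most $16s_n(\eps)/y$. Outside this event, every $m\ge n$ satisfies $L_m<mpy/2$, because $\lceil m/n\rceil\le2m/n$. Then $k_m\ge mp/2$ and $\Delta<y$, so $|\widehat F_{m,\eps}(t)-\Phi_Q(t)|<z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\eps>\eps_1$, the event in (\ref{oracle}) is empty. Otherwise choose $J\ge1$ with $\eps\le\eps_J<(1+\eta)\eps$. Apply Proposition \ref{prop} at $\eps_j$ with $z=\eta\eps_j$. For $j\le J$, a given pair $(j,t)$ is inaccurate at some time $m\ge n$ with probability at most $256s_n(\eps)/(\gamma^2\eta\eps_j)$. Now
\[
\sum_{j=1}^J\frac1{\eps_j}+\frac2{\eps_J}\le\frac4{\eta\eps},\qquad 2\eps_{J-1}\le2(1+\eta)^2\eps.
\]
A union bound and Lemma \ref{select} give (\ref{oracle}).

Suppose that $(Z_i)$ is ergodic. The sets in $\bigcup_\eps\mathcal A_\eps$ are lower orthants for the vector $(\omega(d(x,X)),Y,-\delta)$. The multivariate Glivenko--Cantelli theorem holds for ergodic sequences, by finite bracketing and Birkhoff's theorem. Thus $\sup_A|\Sigma_l(A)|=o(l)$ almost surely. Bounded convergence and $\P(X\in B_\eps)>0$ give $s_n(\eps)\to0$. Hence $R_n\to0$, and (\ref{oracle}) gives $e_n\to0$ almost surely.

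Finally, $s_n$ is nonincreasing, so $s_n(\eps)\le R_n$ for $\eps>R_n$. Applying (\ref{oracle}) with $\eps\downarrow\lambda R_n$, $\lambda>1$, gives the stated rate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{markov}]
We use the following inequality of Pinelis \cite[Theorem 3.5]{Pi}. If $(\Gamma_k)$ is a martingale in a separable Hilbert space, with $\Gamma_0=0$ and increments of norm at most $b$, then
\[
\P\Big(\max_{k\le K}\|\Gamma_k\|\ge r\Big)\le2\exp\{-r^2/(2Kb^2)\}.
\]
Fix $(j,t)$. Put $y_j=\gamma^2\eta\eps_j/16$ and $m_0=1+\pi_0([0,\tau])$. Let $\pi_1$ be $\pi_0$ plus a unit mass at $t$. Let $1\le i_1<i_2<\cdots$ be the times at which $X_i\in B_{\eps_j}$; they are finite by ergodicity. Let $Q'$ be the empirical law of $(Y,\delta)$ at the first $k$ of these times, and let $Q=k^{-1}\sum_{l\le k}Q_{X_{i_l}}$. By (H2), $|\Phi_Q(t)-F(t\mid x)|\le\eps_j$.

The event $\{i_k=i\}$ is determined by $Z_1,\dots,Z_{i-1},X_i$. By (H3), $\Gamma_k=k(D_0,D_1)$ is therefore a martingale in $L^2(\pi_1;\mathbb R^2)$, with increments of norm at most $\sqrt{2m_0}$. Since $\pi\le\pi_1$, we have $\Delta\le\sqrt{2m_0}\,\|\Gamma_k\|/k$. By Lemma \ref{stab}(b), inaccuracy after exactly $k$ visits requires $\Delta\ge y_j$. The probability that this happens for some $k\in[K,2K]$ is at most $2\exp\{-Ky_j^2/(16m_0^2)\}$.

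Put $K_j=\lceil32m_0^2y_j^{-2}\log(j+1)\rceil$. Summing over dyadic ranges, inaccuracy for some $k\ge K_j$ has probability at most $4(j+1)^{-2}$. Apply the Borel--Cantelli lemma to the pairs $(j,q)$ and $(j,t_j^\pm)$. The finitely many exceptional pairs are accurate for large $n$, by Proposition \ref{prop} and $s_n(\eps_j)\to0$. The balls are nested and $K_j$ is nondecreasing. So Lemma \ref{select} shows that, almost surely, for all large $n$ and all $J$,
\begin{equation}\label{count}
\#\{1\le i\le n:X_i\in B_{\eps_J}\}\ge K_J\quad\Longrightarrow\quad e_n\le2\eps_{J-1}.
\end{equation}

Let $c=128m_0/(\gamma^2\eta)$ and $\eps=\omega(h)+c\sqrt{\log\log n/N_n(h)}$. As before, we may assume $\eps\le\eps_J<(1+\eta)\eps$ with $J\ge1$. For large $n$, uniformly in $h$, we have $\eps_J\ge n^{-1/2}$ and hence $\log(J+1)\le2\log\log n$. The choice of $c$ then gives $K_J\le N_n(h)$. Since $B_{\eps_J}$ contains the ball of radius $h$, (\ref{count}) applies.
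\end{proof}

Both lower bounds use the next two constructions.

\paragraph{A family of lifetime laws.} The error $e$ is unchanged when time is rescaled, so we may suppose $\alpha<\tau<1-\gamma$. Let the $C_i$ be i.i.d.\ and independent of everything else, with a continuous law $G$ such that $(1-\tau)(1-G(\tau))\ge\gamma$. Choose a smooth $g:[0,1]\to[0,1]$, supported in $(0,\tau)$ and equal to $1$ near $\alpha$. Choose $\theta_0>0$ so small that $g=1$ on $[\alpha-\theta_0,\alpha+\theta_0]$ and $\theta_0\sup|g'|\le1/2$. For $|\theta|\le\theta_0$,
\[
F_\theta(t)=t+\theta g(t),\qquad 0\le t\le1,
\]
is a distribution function with density in $[1/2,3/2]$. For $0<\theta\le\theta_0$ and every $t$,
\begin{equation}\label{sep}
|F_\theta(t)-\alpha|+|F_{-\theta}(t)-\alpha|\ge2\theta.
\end{equation}
Indeed, $F_\theta(t)-F_{-\theta}(t)=2\theta$ if $|t-\alpha|\le\theta_0$, and $|F_\theta(t)+F_{-\theta}(t)-2\alpha|\ge2\theta_0$ otherwise.

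Given $\eps$, put $\psi(u)=(1-\omega(d(x,u))/\eps)_+$. Then $\psi(x)=1$, and $\psi=0$ outside $B_\eps$. If $|\theta|\le\eps\wedge\theta_0$, the model $F(\cdot\mid u)=F_{\theta\psi(u)}$ satisfies (\ref{moduli}) with $\omega_F=\omega$ and $\omega_G=0$. It therefore satisfies (H1)--(H2) for the covariate laws used below.

\paragraph{A cluster process.} We use a discrete infinite-server queue. Put $p=p(\eps)$. Take a Poisson process on $\mathbb Z\times(0,p)$ with intensity $dv/(4\ell(v))$ on each copy of $(0,p)$. A point $(i,v)$ is a \emph{cluster} of type $v$, covering the times $i,\dots,i+\ell(v)-1$. Clusters may carry independent marks whose law depends on the type.

The number of clusters covering a given time is Poisson with mean $p/4$, and their types are uniform on $(0,p)$. Call a time \emph{active} if exactly one cluster covers it. This has probability $\varpi=(p/4)e^{-p/4}$. Given the marked clusters, the observations are drawn independently, with
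\[
X_i\sim\mu(\cdot\mid B_\eps)\ \text{ at active times},\qquad X_i\sim\mu_0:=\frac{\mu-\varpi\,\mu(\cdot\mid B_\eps)}{1-\varpi}\ \text{ at other times}.
\]
Then $X_i\sim\mu$ and $\mu_0\ge3\mu/4$. For $u\in B_\eps$, time $i$ is active with probability $\varpi/p$ given $X_i=u$. The conditional law of $T_i$ will depend only on $X_i$ and on the marked clusters covering $i$.

Any such sequence is stationary and satisfies the mixing condition of $\cP(a)$. To see this, note that the mean number of clusters covering both $0$ and $k$ is
\[
\int_0^p\frac{(\ell(v)-k)_+}{4\ell(v)}\,dv\le\frac{a_k}4,
\]
because $\ell(v)>k$ exactly when $v<a_k$. Deleting these clusters makes $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge k}$ independent, and changes the sequence with probability at most $a_k/4$. The mixing coefficient at lag $k$ is thus at most $3a_k/4$.

\begin{proof}[Proof of Theorem \ref{mixing}]
The upper bound is trivial if $\lambda r_n\ge1$. Otherwise use (\ref{oracle}) with $\eps=\lambda r_n$. By Lemmas \ref{rho} and \ref{maxi}, $s_n(\eps)\le28r_n$.

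For the lower bound we use Le Cam's two-point method. Take $\eps=r_n/2$, $p=p(\eps)$, $M=M_n(p)$ and $\rho=\rho_n(p)>\eps$. Under hypothesis $\sigma\in\{-1,1\}$, give each cluster of type $v$ a mark $\zeta\in\{-1,1\}$ with mean $\sigma m(v)$, where
\[
m(v)=\frac{\eps}{2\rho}\min\Big\{1,\frac{\ell(v)}M\Big\}\le\frac12.
\]
At an active time, draw $T_i$ from $F_{\theta_0\zeta\psi(X_i)}$, using the mark of the covering cluster. At other times draw it from $F_0$. By (\ref{M}), $p^{-1}\int_0^pm(v)\,dv=\eps/2$. Hence
\[
F(\cdot\mid u)=F_{\sigma\theta\psi(u)},\qquad\theta=\theta_0\,\frac\varpi p\,\frac\eps2\in\Big[\frac{\theta_0\eps}{11},\ \theta_0\eps\Big].
\]
Both sequences therefore lie in $\cP(a)$.

The two samples differ only through the marks of the clusters meeting $\{1,\dots,n\}$. One mark contributes the Kullback--Leibler divergence $m\log\frac{1+m}{1-m}\le4m^2$. The divergence between the samples is thus at most
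\[
\int_0^p\frac{n+\ell(v)}{\ell(v)}\,m(v)^2\,dv\le\frac14\Big(\frac n{M^2}\int_0^p\min\{\ell(v),M\}\,dv+p\Big)\le\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. By (\ref{sep}), no estimate has error below $\theta$ under both hypotheses. So under one of them, $e(\widetilde q_n)\ge\theta\ge\theta_0r_n/22$ with probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) Let $1<\lambda'<\lambda$. For large $n$, $\rho_n(p(\lambda'r_n))\le r_n<1$. By (H4), $p(\lambda'r_n)/p(\lambda r_n)\to0$. Thus (\ref{decay}) and Lemma \ref{maxi} give
\begin{equation}\label{small}
\sup_{\cP(a)}s_n(\lambda r_n)=o(r_n)\qquad\text{for every }\lambda>1.
\end{equation}
The first claim follows from (\ref{oracle}) with $\eps=\lambda r_n$.

For the second, take $\eps=\sqrt\lambda\,r_n$ and $q_n^*=\tau\wedge\inf\{t:\widehat F_{n,\eps}(t)\ge\alpha\}$. Choose $t^\pm\in[0,\tau]$ with $F(t^\pm\mid x)=\alpha\pm\lambda r_n$. If one of them does not exist, the bound on that side is automatic. Apply Proposition \ref{prop} with $z=(\lambda-\sqrt\lambda)r_n$. By (\ref{small}), $\widehat F_{n,\eps}(t^-)<\alpha<\widehat F_{n,\eps}(t^+)$ with probability tending to one, uniformly on $\cP(a)$. On this event $t^-\le q_n^*\le t^+$.

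(ii) Let $\lambda<\lambda'<\lambda''<1$ and $\eps=\lambda r_n$. Put $p=p(\eps)$, $p'=p(\lambda'r_n)$ and $p''=p(\lambda''r_n)$. If $\rho_n(p')<1$, then (\ref{decay}) and (H4) give
\[
\lambda''r_n<\rho_n(p'')\le2\sqrt{p'/p''}=o(r_n).
\]
So $\rho_n(p')=1$ for large $n$. By (\ref{M}), this means that $\ell(v)\ge np'$ for all $v<p'$. In the cluster process with types in $(0,p)$, the mean number of clusters meeting $\{1,\dots,n\}$ is then at most
\begin{equation}\label{hidden}
\int_0^p\frac{n+\ell(v)}{4\ell(v)}\,dv\le\frac p{p'}+p\longrightarrow0.
\end{equation}

Let $\P_0$ be the i.i.d.\ model with $X\sim\mu_0$ and $F(\cdot\mid u)=F_{\eps\psi(u)}$. For large $n$ it lies in $\cP(a^0)$. Let $\P_1$ be the cluster model that behaves like $\P_0$ at inactive times and draws $T_i$ from $F_{-K\eps\psi(X_i)}$ at active times. Here $K=2p/\varpi-1\le11$, so $K\eps\le\theta_0$ for large $n$. Since $(1-\varpi/p)-K\varpi/p=-1$, we have $F(\cdot\mid u)=F_{-\eps\psi(u)}$ under $\P_1$. Hence $\P_1\in\cP(a)$.

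By (\ref{hidden}), the two samples can be coupled to coincide with probability tending to one. By (\ref{sep}), an estimate with error at most $v_n$ under $\P_0$ has error at least $2\eps-v_n$ under $\P_1$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{two}]
Theorem \ref{sharp}(i) gives both upper bounds, since $\eta$ is arbitrary. Part (ii) with $v_n=\lambda r_n$, together with $\cP(a^0)\subset\cP(a)$, excludes constants below $1$.

Suppose that one sequence of estimators attains some $c<2$ on every class. Put $\xi_n=\min\{1/2,\sqrt{r_n(a^0)}\}$ and $a_n=p(\xi_n)$ for $n\ge1$. This sequence is nonincreasing, and it tends to zero by (H4). For $v<p(\xi_n)$ we have $\ell(v)>n$. Hence $\rho_n(p(\xi_n))=1$ and $r_n(a)\ge\xi_n$, so $r_n(a^0)=o(r_n(a))$. Apply part (ii) with $v_n=c\,r_n(a^0)$ and $\lambda\in(c/2,1)$. Both terms on its left-hand side tend to zero, a contradiction.

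Finally, by (\ref{small}), an estimator satisfying (\ref{oracle}) with a leading constant below $2$ would attain a constant below $2$ on every class.
\end{proof}

\begin{proof}[Proof of Corollary \ref{pred}]
Compute the estimators from $Z_{-n},\dots,Z_{-1}$. By separability and Birkhoff's theorem, the empirical laws of these samples converge weakly to the law of $Z_0$ on an event of probability one. We work on this event.

Let $x$ be any point where (H1)--(H2) hold. Each $B_{\eps_j}$ is a continuity set. So the empirical sub-distribution functions in this ball converge to continuous limits, and hence converge uniformly. By Lemma \ref{stab}(a) and (H2), each pair $(j,t)$ is eventually accurate. Lemma \ref{select} gives $e_n\to0$ at both levels. The event does not depend on $x$, so we may take $x=X_0$.

Let $g_n$ be the indicator that $X_0\in A$ and that $T_0$ falls in the resulting interval. The variable $F(T_0\mid X_0)$ is uniform and independent of $X_0$. Hence, almost surely,
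\[
g_n\to g_\infty=\one\{X_0\in A,\ \alpha_1<F(T_0\mid X_0)<\alpha_2\}.
\]
The generalized ergodic theorem \cite{Br} states that if uniformly bounded $g_n$ converge almost surely to $g_\infty$ and $\Theta$ is an ergodic shift, then $n^{-1}\sum_{i\le n}g_i\circ\Theta^{i+1}\to\E g_\infty$ almost surely. This is the claim.
\end{proof}

\section*{Appendix}

\subsection*{Intermediate results for strong consistency}

\begin{proof}[Proof of Lemma \ref{stab}]
Write $H=H^0_Q$, $S=1-\Phi_Q$ and $\Lambda=\Lambda_Q$. Primes denote the same objects for $Q'$. Suppose first that $H'(t)<1$. The function
\[
w(s)=\frac{S(t)}{S(s)(1-H(s))},\qquad 0\le s\le t,
\]
is continuous and nondecreasing. It satisfies $w\le1/\gamma$ and $dw=w\{d\Lambda+dH/(1-H)\}\le2\gamma^{-2}dH$.

Differentiating $S'/S$ gives Duhamel's equation (see \cite{GJ}),
\[
S(t)-S'(t)=\int_0^tS'(s-)\frac{S(t)}{S(s)}\,d(\Lambda'-\Lambda)(s).
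\]
Substitute $(1-H)\,d(\Lambda'-\Lambda)=dD_1+D_0(s-)\,d\Lambda'$ and $S'(s-)\,d\Lambda'=d\Phi_{Q'}$. Integrating the term in $dD_1$ by parts yields
\begin{equation}\label{duhamel}
\Phi_{Q'}(t)-\Phi_Q(t)=w(t)S'(t)D_1(t)-\int_0^tS'D_1\,dw+\int_0^tw(s)\{D_1(s)+D_0(s-)\}\,d\Phi_{Q'}(s).
\end{equation}
Part (a) follows.

For (b), note that $\pi(\{t\})\ge\gamma$. If $|D_0(t)|>\gamma/2$, then $\Delta\ge\gamma^2/2$ and there is nothing to prove. Otherwise $1-H'(t)\ge\gamma/2$, so $d\Phi_{Q'}\le(2/\gamma)\,dH'$ on $[0,t]$. Then (\ref{duhamel}) gives
\[
|\Phi_{Q'}(t)-\Phi_Q(t)|\le2\gamma^{-2}(\Delta+I),\qquad I=\int_0^t\big(|D_1(s)|+|D_0(s-)|\big)\,dH'(s).
\]
It remains to show that $I\le7\Delta$.

In both laws, move the mass of $\{Y>t\}$ to the uniform law on $(t,t+1)\times\{0\}$. This leaves $I$ unchanged. Afterwards $H$ is still continuous, and $\int_0^\infty(|D_0|+|D_1|)\,dH\le\Delta$. Let $s_v$ and $s'_v$, $0<v<1$, be the quantile functions of $H$ and $H'$, so that $H(s_v)=v$. Put
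\[
W=\int_0^\infty|D_0|\,dH=\int_0^1|H'(s_v)-v|\,dv.
\]
Outside a countable set, $v\mapsto H'(s_v)$ is the distribution function of $H(Y)$ under $Q'$. Its quantile function is $v\mapsto H(s'_v)$. The $L^1$ distance between two distribution functions equals that between their quantile functions, so
\[
W=\int_0^1|H(s'_v)-v|\,dv.
\]
An atom of $H'$ of mass $m$ makes $H(s'_v)$ constant on an interval of length $m$. It thus contributes at least $m^2/4$ to this integral. With $m_v=H'(s'_v)-H'(s'_v-)$, we obtain $\int_0^1m_v\,dv\le4W$.

The increments of $H^1_Q$ and $H^1_{Q'}$ are dominated by those of $H$ and $H'$. Also $H'(s'_v-)\le v\le H'(s'_v)$. Therefore
\begin{align*}
|D_1(s'_v)|&\le|D_1(s_v)|+(H'(s'_v)-v)+|H'(s_v)-v|+|H(s'_v)-v|,\\
|D_0(s'_v-)|&\le(v-H'(s'_v-))+|H(s'_v)-v|.
\end{align*}
Adding and integrating over $v$ gives $I\le\int|D_1|\,dH+4W+3W\le7\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bias}]
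Let $Q=Q_\nu$. Define $Q'$ in the same way, with every $G(\cdot\mid u)$ replaced by $G(\cdot\mid x)$. Under $Q'$ the lifetime and the censoring time are independent, so $\Phi_{Q'}=\int F(\cdot\mid u)\,\nu(du)$ on $[0,\tau]$. On this interval, both $|D_0|$ and $|D_1|$ are at most $\int\omega_G(d(x,u))\,\nu(du)$. Lemma \ref{stab}(a) gives
\[
|\Phi_Q(t)-F(t\mid x)|\le\int(\omega_F+4\omega_G/\gamma)(d(x,u))\,\nu(du)\le\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{select}]
Since $F(q\mid x)=\alpha$, accuracy of $(j,q)$ gives $q\in I_{n,j}$. The $J$th intersection is thus nonempty, and $\widehat q_{n,\alpha}(x)\in I_{n,J}$. Accuracy of $(J,t_J^+)$ gives $\widehat F_{n,\eps_J}(t_J^+)>\alpha+\eps_{J-1}$, so $I_{n,J}$ has no point above $t_J^+$. Similarly it has no point below $t_J^-$. If $t_J^+$ does not exist, then $F(\cdot\mid x)<\alpha+2\eps_{J-1}$ on $[0,\tau]$. If $t_J^-$ does not exist, then $\alpha-2\eps_{J-1}<0$. The bound holds in each case.
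\end{proof}

\subsection*{Intermediate results for optimality}

\begin{proof}[Proof of Lemma \ref{rho}]
The function $M\mapsto nM^{-2}\int_0^p\min(\ell,M)$ is continuous and strictly decreasing. It is at most $np/M$, with equality for $M\le1$. So (\ref{M}) has a unique solution $M\le np$, and this solution is nondecreasing in $p$. This gives $\rho_n(p/2)\le2\rho_n(p)$.

A change of variable shows that $\rho=\rho_n(p)$ solves
\[
\rho^{-2}\int_0^1\min\Big\{\frac{\ell(pv)}{np},\rho\Big\}\,dv=1.
\]
Hence $\rho_n(p)$ is nonincreasing in $n$ and $p$, and is at least $n^{-1/2}$. For fixed $p$ it tends to zero, by dominated convergence. The statements about $r_n$ follow.

Now let $\rho=\rho_n(p)<1$ and $M=M_n(p)$. From (\ref{M}), $\min\{\ell(p),M\}\le M\rho<M$, so $\ell(p)\le M\rho$. Put $K=p'/p$ and $M'=M_n(p')\ge M$. Splitting the integral for $M'$ at $p$ gives
\[
M'^2\le\frac{M'}M\,M^2+n(p'-p)M\rho=M'M+(K-1)M^2.
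\]
Thus $M'\le2\sqrt K\,M$, which is (\ref{decay}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{maxi}]
We use a standard blocking argument, as in \cite{Rio}. Let $A\in\mathcal A_{\eps'}$ with $\eps'\ge\eps$. Put $p=\P(X\in B_{\eps'})$ and $M=M_n(p)$. By Lemma \ref{rho}, $\rho_n(p)\le2\rho_n(p(\eps))$. So it suffices to prove
\[
\E\max_{l\le n}|\Sigma_l(A)|\le14M.
\]
If $M<1$, then $M=np$ and the trivial bound $2np$ is enough. Otherwise put $m=\lceil M\rceil$, so that $m\le\min(2M,n)$. With $c_k=\min(p,a_k)$, equation (\ref{M}) gives
\[
\sum_{k<m}c_k=\int_0^p\min(\ell,m)\le\frac{2M^2}n,\qquad c_m=\int_0^p\one\{\ell>m\}\le\frac Mn.
\]
Let $\chi_i=\one_A(Z_i)-\P(Z_1\in A)$. The mixing condition and $\P(Z_1\in A)\le p$ give
\[
|\E\chi_0\chi_k|\le c_k,\qquad\E\big|\E(\chi_k\mid Z_i,\,i\le0)\big|\le2c_k.
\]

Cover $\{1,\dots,n\}$ by at most $2n/m$ consecutive blocks of length $m$. Let $W_r$ be the sum of the $\chi_i$ over the $r$th block, and let $\overline W_r=\E(W_r\mid Z_i,\,i\le(r-2)m)$. Then
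\[
\sum_r\E W_r^2\le4n\sum_{k<m}c_k\le8M^2,\qquad\sum_r\E|\overline W_r|\le4nc_m\le4M.
\]
The variables $W_r-\overline W_r$ are martingale differences along even $r$, and also along odd $r$. By Doob's inequality, the expected maxima of the two martingales add up to at most $2\sqrt2\sqrt{8M^2}=8M$. An incomplete block contributes at most $m\le2M$. The total is $14M$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Be} R. Beran (1981). Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.
\bibitem{BFP} K. Bertin, L. Fermin, M. A. Padrino (2026). Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density. arXiv:2611.37593.
\bibitem{Br} L. Breiman (1957). The individual ergodic theorem of information theory. \emph{Ann. Math. Statist.} 28, 809--811.
\bibitem{CR} G. Chagny, A. Roche (2014). Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. \emph{Electron. J. Stat.} 8, 2352--2404.
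\bibitem{CK} M. Chaouch, S. Khardani (2013). Kernel-smoothed conditional quantiles of randomly censored functional stationary ergodic data. arXiv:1304.4304.
\bibitem{DM} N. Deb, D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.
\bibitem{DG} S. Delattre, S. Ga\"iffas (2010). Nonparametric regression with martingale increment errors. arXiv:1010.6209.
\bibitem{FRV} F. Ferraty, A. Rabhi, P. Vieu (2005). Conditional quantiles for dependent functional data with application to the climatic El Ni\~no phenomenon. \emph{Sankhy\=a} 67, 378--398.
\bibitem{FV} F. Ferraty, P. Vieu (2006). \emph{Nonparametric Functional Data Analysis}. Springer.
\bibitem{GJ} R. D. Gill, S. Johansen (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.} 18, 1501--1555.
\bibitem{GN} A. Goldenshluger, A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170.
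\bibitem{GMY} L. Gy\"orfi, G. Morvai, S. Yakowitz (1998). Limits to consistent on-line forecasting for ergodic time series. \emph{IEEE Trans. Inform. Theory} 44, 886--892.
\bibitem{HO} W. Horrigue, E. Ould Sa\"id (2011). Strong uniform consistency of a nonparametric estimator of a conditional quantile for censored dependent data and functional regressors. \emph{Random Oper. Stoch. Equ.} 19, 131--156.
\bibitem{Kr} J. T. N. Krebs (2018). The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions. arXiv:1806.10196.
\bibitem{LL} N. La\"ib, D. Louani (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. \emph{J. Multivariate Anal.} 101, 2266--2281.
\bibitem{Le} O. V. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
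\bibitem{Mas} A. Mas (2012). Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electron. J. Stat.} 6, 1745--1778.
\bibitem{MT} D. H. Matsuoka, H. da Silva Torrent (2026). Strong consistency of the local linear estimator for a generalized regression function with dependent functional data. arXiv:2603.04690.
\bibitem{MKN} G. Morvai, S. R. Kulkarni, A. B. Nobel (1999). Regression estimation from an individual stable sequence. \emph{Statistics} 33, 99--118.
\bibitem{No} A. B. Nobel (1999). Limits to classification and regression estimation from ergodic processes. \emph{Ann. Statist.} 27, 262--273.
\bibitem{Pi} I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\bibitem{RW} N. Ragache, O. Wintenberger (2006). Convergence rates for density estimators of weakly dependent time series. arXiv:math/0603254.
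\bibitem{Rio} E. Rio (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\bibitem{YGKM} S. Yakowitz, L. Gy\"orfi, J. Kieffer, G. Morvai (1999). Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. \emph{J. Multivariate Anal.} 71, 24--41.
\end{thebibliography}

\end{document}
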